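# Comparison of the Fenchel and Ohlendorf–Tammer duals in multiobjective fractional programming over compact nonconvex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Boţ, Chares and Wanka compared four duals of the Dinkelbach problem attached to a multiobjective fractional program. For convex constraints satisfying a constraint qualification, all four have the same efficient values. We keep finite convex numerators and concave denominators, but allow any nonempty compact feasible set $A\subseteq\mathbb R^n$. The dual of Ohlendorf and Tammer is then the strongest of the four, and we determine how far it reaches.

Its weighted duality gaps vanish for all objectives if and only if $A$ contains its Radon points. If the curvatures of numerators and denominators are proportional up to a factor $\kappa$, its gap is at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ times that of the Fenchel dual. This constant is best possible on every individual compact set that misses one of its Radon points. If $n\ge2$ and $A$ contains $n+3$ points in general position, the gaps always vanish exactly when each point outside $A$ can be separated from all but at most one point of $A$.

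## 1 Introduction

In [3] Boţ, Chares and Wanka consider the minimization of a vector of ratios, each with a convex numerator and a concave denominator. Following Dinkelbach ([6]), they pass to a family $(P_\mu)$ of problems without ratios and compare four of its duals. These are their own dual from [2], a Fenchel dual, a Fenchel–Lagrange dual and the dual of Ohlendorf and Tammer ([14]). For convex constraints satisfying a constraint qualification, they show that the four image sets have the same maximal elements whenever $\mu\in\mathbb R^m_+$.

We ask how much of this result, and of the strong duality behind it, survives when the constraints are not convex. Our feasible set $A$ is an arbitrary nonempty compact set, and numerators and denominators are finite. Three of the duals cannot give a better bound than minimization over the convex hull of $A$. The dual of Ohlendorf and Tammer can, because its conjugates are formed with respect to $A$. Measuring the gaps for each positive weight vector, we obtain the following results.

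* The equality of the maximal sets, required for all objectives, extends to no nonconvex $A$ (Theorem 3.1).
* The Ohlendorf–Tammer dual has no gap for any objectives if and only if $A$ is *Radon closed*, that is, contains the Radon points of its minimal affinely dependent subsets (Theorem 3.2).
* If the curvature ratio of the data (Definition 2.3) is at most $\kappa$, this dual leaves at most the fraction $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of the Fenchel gap (Theorem 3.3). Our main result is a matching lower bound on *each* set that is not Radon closed (Theorem 3.4).
* For $n\ge 2$, a Radon closed set containing $n+3$ points in general position is a convex body together with isolated points, no two of which are cut off by the same tangent hyperplane (Theorem 3.5). A connected Radon closed set is convex.

Earlier comparisons of vector duals, such as [4] and [5], concern convex problems. For a fixed weight, the Ohlendorf–Tammer dual is a Lagrangean decomposition in the sense of Guignard and Kim ([11]). The description of such bounds by convex envelopes, used in Lemma 3.1, is classical ([9], [11]). Tardella ([16]) studies when the envelope of a given sum on a polytope is the sum of the envelopes. On $\mathbb Z^n$, Fenchel duality is known to hold for $n=1$ and to fail for $n=2$, and it is restored by restricting the functions ([12], [13]). Here we admit all convex functions and classify the sets.

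The constant in Theorem 3.3 is Birkhoff's contraction coefficient ([1]) for the Hilbert projective distance $\log\kappa$. In the plane, Radon closed sets are the sets closed under crossings of segments, and the finite ones are known (see [7]). Grüne and Kamali ([10]) proved that, apart from exceptional configurations, the iterated crossings of a finite planar set are dense in the intersection of the half-planes omitting at most one of its points. The condition "all but one point" and, in essence, the case $n=2$ of Theorem 3.5 are theirs. To our knowledge Theorems 3.2–3.4, and Theorem 3.5 for $n\ge3$, are new.

Section 2 introduces the primal problems and the notions we need. In Section 3 we formulate the duals, characterize strong duality, compare the gaps and finally describe the Radon closed sets.

## 2 Preliminaries

Throughout, $A\subseteq\mathbb R^n$ is nonempty and compact, $m\ge1$ is fixed and $e=(1,\dots,1)^T\in\mathbb R^m$. We write $\chi_A$ for the indicator function of $A$, $\varphi^*$ for the conjugate of $\varphi$, and
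$$\varphi_A^*(p)=\sup_{x\in A}\{p^Tx-\varphi(x)\}.$$

By *data* we mean convex functions $f_i:\mathbb R^n\to\mathbb R$ and concave functions $h_i:\mathbb R^n\to\mathbb R$, $i=1,\dots,m$, with $f_i\ge0$ and $h_i>0$ on $A$. The fractional problem and, for $\mu\in\mathbb R^m_+$, the intermediate problem are
$$(P)\quad \operatorname*{v-min}_{x\in A}\ \Phi(x),\qquad \Phi_i=f_i/h_i,$$
$$(P_\mu)\quad \operatorname*{v-min}_{x\in A}\ \Phi^{(\mu)}(x),\qquad \Phi_i^{(\mu)}=f_i-\mu_ih_i.$$

**Definition 2.1.** A point $\bar x\in A$ is *properly efficient* for $(P_\mu)$ if it minimizes $\lambda^T\Phi^{(\mu)}$ over $A$ for some $\lambda\in\operatorname{int}\mathbb R^m_+$.

This is the notion used for strong duality in [3]. On nonconvex sets it is more restrictive than Geoffrion's. For $\bar\mu=\Phi(\bar x)$ we have $\Phi^{(\bar\mu)}(\bar x)=0$, and proper efficiency for $(P_{\bar\mu})$ implies efficiency for $(P)$. If $m=1$, it is equivalent to optimality for $(P)$.

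A *measure* will always be a finitely supported probability measure. For a measure $\nu$, let $\nu(\varphi)$ be the mean of $\varphi$ and $b(\nu)$ the barycenter, and put
$$J_\varphi(\nu)=\nu(\varphi)-\varphi(b(\nu)).$$
This expression is linear in $\varphi$, zero for affine $\varphi$ and nonnegative for convex $\varphi$.

**Definition 2.2.** The *envelope* over $A$ of a finite convex function $\varphi$ is
$$\hat\varphi(x)=\min\{\nu(\varphi):\nu\text{ a measure on }A,\ b(\nu)=x\},\qquad x\in\operatorname{co}A,$$
with $\hat\varphi=+\infty$ outside $\operatorname{co}A$.

The convex hull of the graph of $\varphi|_A$ is compact. Hence the minimum exists, and $\hat\varphi$ is convex and lower semicontinuous. Moreover, $\hat\varphi\ge\varphi$ with equality on $A$, and $(\hat\varphi)^*=\varphi_A^*$.

**Definition 2.3.** Write $\varphi\preceq\psi$ if $\psi-\varphi$ is convex. The data have *curvature ratio at most* $\kappa\ge1$ if for all $i,j$ there is $c_{ij}>0$ with
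$$c_{ij}f_i\preceq-h_j\preceq\kappa c_{ij}f_i .$$

For example, let $f_i$ and $-h_j$ be quadratic with positive definite Hessians $F_i$ and $H_j$. The condition then says that the extreme eigenvalues of each $F_i^{-1}H_j$ have ratio at most $\kappa$.

A minimal affinely dependent set has only one affine dependence, up to a factor. Let $S$ and $T$ be the sets on which its coefficients are positive and negative, respectively. Then $\operatorname{aff}S\cap\operatorname{aff}T$ consists of one point $z$, which lies in the relative interiors of $\operatorname{co}S$ and $\operatorname{co}T$.

**Definition 2.4.** We call $(S,T)$ a *Radon pair* and $z$ its *Radon point*. The set $A$ is *Radon closed* if it contains the Radon point of every Radon pair with $S,T\subseteq A$.

**Lemma 2.1.**

(a) *If $\nu\ne\nu'$ are measures with the same barycenter, there is a Radon pair $(S,T)$ with $S\subseteq\operatorname{supp}\nu$ and $T\subseteq\operatorname{supp}\nu'$.*

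(b) *$A$ is Radon closed if and only if, for all finite $S,T\subseteq A$, the set $\operatorname{co}S\cap\operatorname{co}T$ is empty or meets $A$.*

*Proof.* (a) Consider the nonzero affine dependences whose positive coefficients lie on $\operatorname{supp}\nu$ and whose negative coefficients lie on $\operatorname{supp}\nu'$. One of them is $\nu-\nu'$. Choose one with minimal support. If this support carried a nonproportional dependence, adding a suitable multiple of it would cancel a coefficient without reversing any sign. Hence the support is a minimal affinely dependent set.

(b) Sufficiency follows by applying the condition to Radon pairs. For necessity we may assume $S\cap T=\emptyset$. A common point of the hulls is then the barycenter of two different measures, and (a) gives a Radon point in both hulls. ∎

In particular, if two polytopes with vertices in a Radon closed set meet in exactly one point, that point belongs to the set. We also use three standard facts.

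**Theorem 2.1** ([15], Theorems 16.4, 23.4 and 18.8).

(a) *If the domains of proper convex functions $\varphi_1,\dots,\varphi_r$ have a common relative interior point, then*
$$\inf\sum_j\varphi_j=\max\Big\{-\sum_j\varphi_j^*(p_j):\sum_jp_j=0\Big\}.$$

(b) *A proper convex function has a subgradient at each relative interior point of its domain.*

(c) *A closed convex set with nonempty interior is the intersection of its tangent half-spaces. Here a supporting half-space is called tangent if its boundary is the only supporting hyperplane at some point of the set.*

## 3 Comparison of the duals on a compact feasible set

### 3.1 The dual problems and their efficiency sets

Fix $\mu\in\mathbb R^m_+$. Both duals maximize a vector $y\in\mathbb R^m$. The image set $\mathcal D_F^{(\mu)}$ of the Fenchel dual consists of the $y$ satisfying
$$\lambda^Ty\le-\sum_{i=1}^m\lambda_i\big[f_i^*(u_i)+(-\mu_ih_i)^*(v_i)\big]-\chi_A^*\Big(-\sum_{i=1}^m\lambda_i(u_i+v_i)\Big)\tag{1}$$
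for some $\lambda\in\operatorname{int}\mathbb R^m_+$ and $u_i,v_i\in\mathbb R^n$. The image set $\mathcal D_O^{(\mu)}$ of the Ohlendorf–Tammer dual consists of the $y$ satisfying
$$\lambda^Ty=-\Big(\sum_{i=1}^m\lambda_if_i\Big)_A^*(p)-\Big(-\sum_{i=1}^m\lambda_i\mu_ih_i\Big)_A^*(-p)\tag{2}$$
for some $\lambda\in\operatorname{int}\mathbb R^m_+$ and $p\in\mathbb R^n$. The set of maximal elements of $\mathcal D$ in the componentwise order is denoted by $\operatorname{vmax}\mathcal D$.

If $A=\{x:g(x)\leqq0\}$, the finite values of the other two duals in [3] belong to $\mathcal D_F^{(\mu)}$ ([3], Theorem 3.1). This needs no convexity of $g$: it follows from $q^Tg\le\chi_A$ for $q\geqq0$ and from $(\sum\varphi_j)^*(\sum p_j)\le\sum\varphi_j^*(p_j)$. We therefore consider only (1) and (2).

For finite convex functions $\varphi,\psi$ put
$$w_F[\varphi,\psi]=\min_{\operatorname{co}A}(\varphi+\psi),\qquad w_O[\varphi,\psi]=\min_{\operatorname{co}A}(\hat\varphi+\hat\psi),\qquad w_P[\varphi,\psi]=\min_A(\varphi+\psi).$$
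Clearly $w_F\le w_O\le w_P$. We write $w_X(\lambda)$, $X\in\{F,O,P\}$, for these values when
$$\varphi=\sum_i\lambda_if_i,\qquad\psi=-\sum_i\lambda_i\mu_ih_i,\tag{3}$$
and we set
$$U_X=\{y\in\mathbb R^m:\lambda^Ty\ge w_X(\lambda)\text{ for all }\lambda\in\operatorname{int}\mathbb R^m_+\}.$$

**Lemma 3.1.** *For fixed $\lambda\in\operatorname{int}\mathbb R^m_+$, the right-hand sides of (1) and (2) have the maximal values $w_F(\lambda)$ and $w_O(\lambda)$, respectively. For $X\in\{F,O\}$,*
$$\operatorname{vmax}\mathcal D_X^{(\mu)}=\{y\in U_X:\lambda^Ty=w_X(\lambda)\text{ for some }\lambda\in\operatorname{int}\mathbb R^m_+\}.$$

*Proof.* For (1), apply Theorem 2.1(a) to the functions $\lambda_if_i$, $-\lambda_i\mu_ih_i$ and $\chi_{\operatorname{co}A}$, using $\chi^*_{\operatorname{co}A}=\chi_A^*$. For (2), apply it to $\hat\varphi$ and $\hat\psi$, which have the same domain.

Thus $\mathcal D_X^{(\mu)}$ contains each hyperplane $\lambda^Ty=w_X(\lambda)$, and each of its elements satisfies $\lambda^Ty\le w_X(\lambda)$ for some $\lambda$. If $y\notin U_X$, then $y+te$ lies on one of these hyperplanes for some $t>0$, so $y$ is not maximal. If $y\in U_X$, every $y'\geqq y$ with $y'\ne y$ satisfies $\lambda^Ty'>w_X(\lambda)$ for all $\lambda$, and so lies outside $\mathcal D_X^{(\mu)}$. Hence $\operatorname{vmax}\mathcal D_X^{(\mu)}=\mathcal D_X^{(\mu)}\cap U_X$, which is the stated set. ∎

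The weighted duality gaps are therefore $w_P(\lambda)-w_F(\lambda)$ and $w_P(\lambda)-w_O(\lambda)$.

**Remark 3.1.** Every pair $\varphi,\psi$ of finite convex functions yields data
$$f_i=\varphi+c-w_P[\varphi,\psi],\qquad h_i=c-\psi,\qquad i=1,\dots,m,$$
where $c$ is a large constant. A minimizer $\bar x$ of $\varphi+\psi$ on $A$ minimizes all the ratios, and $\Phi(\bar x)=e$. At $\mu=e$ we have
$$w_X(\lambda)=\big(w_X[\varphi,\psi]-w_P[\varphi,\psi]\big)\,\lambda^Te .$$
For $X\in\{F,O\}$, the set $\operatorname{vmax}\mathcal D_X^{(e)}$ thus consists of the single point $(w_X[\varphi,\psi]-w_P[\varphi,\psi])e$.

**Theorem 3.1.** *The equality $\operatorname{vmax}\mathcal D_O^{(\mu)}=\operatorname{vmax}\mathcal D_F^{(\mu)}$ holds for all data and all $\mu\in\mathbb R^m_+$ if and only if the compact set $A$ is convex.*

*Proof.* If $A$ is convex, then $w_F=w_O=w_P$ and Lemma 3.1 applies. Otherwise take $z\in\operatorname{co}A\setminus A$ and $\varphi=\psi=\|\cdot-z\|^2$. Then $w_F[\varphi,\psi]=0<2\min_A\varphi=w_O[\varphi,\psi]$, and Remark 3.1 gives different maximal sets. ∎

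### 3.2 Strong duality for the dual of Ohlendorf and Tammer

**Theorem 3.2.** *For a nonempty compact set $A$ the following statements are equivalent.*

(a) *$A$ is Radon closed.*

(b) *$w_O(\lambda)=w_P(\lambda)$ for all data, all $\mu\in\mathbb R^m_+$ and all $\lambda\in\operatorname{int}\mathbb R^m_+$.*

(c) *For all data and all $\mu\in\mathbb R^m_+$, every properly efficient point $\bar x$ of $(P_\mu)$ satisfies $\Phi^{(\mu)}(\bar x)\in\operatorname{vmax}\mathcal D_O^{(\mu)}$.*

*If (a) fails, then (c) already fails for quadratic data and $\mu=\Phi(\bar x)$.*

*Proof.* (a) ⇒ (b). Take $\varphi,\psi$ from (3). Let $x$ minimize $\hat\varphi+\hat\psi$, and let $\nu,\nu'$ attain $\hat\varphi(x),\hat\psi(x)$. Choose $p$ maximizing the right-hand side of (2), and regard it as a linear function. Since $b(\nu)=b(\nu')$,
$$\nu(\varphi-p)+\nu'(\psi+p)=w_O(\lambda)=\min_A(\varphi-p)+\min_A(\psi+p).$$
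So $\nu$ is supported by minimizers of $\varphi-p$ on $A$, and $\nu'$ by minimizers of $\psi+p$ on $A$. The convex hulls of the supports both contain $x$. By Lemma 2.1(b) they share a point $a\in A$. By convexity, $a$ minimizes both functions on $A$. Hence $w_P(\lambda)\le\varphi(a)+\psi(a)=w_O(\lambda)$.

(b) ⇒ (c). This follows from Lemma 3.1, since $\Phi^{(\mu)}(A)\subseteq U_P$.

(c) ⇒ (a). Suppose a Radon pair $(S,T)$ in $A$ has its Radon point $z$ outside $A$. Let $\varphi$ and $\psi$ be the squared distances to $\operatorname{aff}S$ and $\operatorname{aff}T$. These are convex quadratic functions with $\hat\varphi(z)=\hat\psi(z)=0$, and $\varphi+\psi$ vanishes only at $z$. Thus $w_O[\varphi,\psi]=0<w_P[\varphi,\psi]$, and Remark 3.1 contradicts (c). ∎

**Example 3.1.** Every compact subset of a line is Radon closed, since a Radon point is then the middle one of three points.

The set $C\cup\{0\}$, with $C$ compact and convex, models an activity that can be switched off. It is also Radon closed, because one side of each Radon pair lies in $C$.

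A subset of $\{0,1\}^n$ is Radon closed only if it is affinely independent, since a Radon point cannot be a vertex of the cube.

### 3.3 The exact ratio between the two gaps

We first give an estimate that depends neither on $A$ nor on $n$ and $m$. Put
$$\tau(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Theorem 3.3.** *Let $A$ be compact and let the data have curvature ratio at most $\kappa$. For all $\mu\in\mathbb R^m_+$ and $\lambda\in\operatorname{int}\mathbb R^m_+$,*
$$w_P(\lambda)-w_O(\lambda)\le\tau(\kappa)\big(w_P(\lambda)-w_F(\lambda)\big).\tag{4}$$
*Consequently, $U_P\subseteq U_O\subseteq(1-\tau(\kappa))U_P+\tau(\kappa)U_F$.*

*Proof.* Take $\varphi,\psi$ from (3). We claim that
$$c\varphi\preceq\psi\preceq\kappa c\varphi\tag{5}$$
for some $c\ge0$. If $\mu=0$, take $c=0$. Otherwise $c_i=\sum_j\lambda_j\mu_jc_{ij}$ is positive and $c_if_i\preceq\psi\preceq\kappa c_if_i$. Multiplying by $\lambda_i/c_i$ and adding gives (5) with $1/c=\sum_i\lambda_i/c_i$.

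Let $\theta=\varphi+\psi$. By (5), every measure $\nu$ satisfies
$$J_\varphi(\nu)\ge\frac{J_\theta(\nu)}{1+\kappa c},\qquad J_\psi(\nu)\ge\frac{c\,J_\theta(\nu)}{1+c}.$$
Since $(1+c)(1+\kappa c)-c(1+\sqrt\kappa)^2=(1-c\sqrt\kappa)^2\ge0$, we have
$$\frac1{1+\kappa c}+\frac c{1+c}=1-\frac{(\kappa-1)c}{(1+c)(1+\kappa c)}\ge1-\tau,\qquad\tau=\tau(\kappa).$$
Minimize each of the two inequalities over the measures on $A$ with barycenter $x\in\operatorname{co}A$, and add the results. This gives
$$\hat\varphi(x)+\hat\psi(x)\ge\theta(x)+(1-\tau)\big(\hat\theta(x)-\theta(x)\big)\ge\tau\,w_F(\lambda)+(1-\tau)\,w_P(\lambda),$$
which proves (4).

A convex set of the form $C+\mathbb R^m_+$, with $C$ compact, is the intersection of its supporting half-spaces with normals in $\operatorname{int}\mathbb R^m_+$. Indeed, a strictly separating normal can be perturbed to a positive one. It follows that
$$U_P=\operatorname{co}\Phi^{(\mu)}(A)+\mathbb R^m_+,\qquad U_F=\Phi^{(\mu)}(\operatorname{co}A)+\mathbb R^m_+ .$$
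It also follows that $(1-\tau)U_P+\tau U_F$ is described by the inequalities $\lambda^Ty\ge(1-\tau)w_P(\lambda)+\tau w_F(\lambda)$. The inclusions now follow from (4) and $w_O\le w_P$. ∎

**Example 3.2.** Let $A$ be the unit circle in $\mathbb R^2$, and let
$$\varphi(x)=x_1^2+\sqrt\kappa\,x_2^2,\qquad\psi(x)=\sqrt\kappa\,x_1^2+x_2^2 .$$
Then $w_P=1+\sqrt\kappa$ and $w_F=0$. Both envelopes are at least $1$ and equal $1$ at the origin, so $w_O=2$. The data from Remark 3.1 have curvature ratio at most $\kappa$ and give equality in (4).

We now show that every set which is not Radon closed is equally bad. An arbitrary missing Radon point does not suffice for this, since $A$ may have many points close to it. The next lemma finds a better Radon pair by interpolating between two convex functions.

**Lemma 3.2.** *Let the compact set $A$ not be Radon closed, and let $\varepsilon>0$. There are convex functions $\rho,\rho':\mathbb R^n\to[0,\infty)$ and measures $\sigma,\sigma'$ on $A$ with the same barycenter such that*
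$$\sigma(\rho)=\sigma'(\rho')=0,\qquad\sigma(\rho')+\sigma'(\rho)\le2+\varepsilon,\qquad\min_A(\rho+\rho')=1 .$$

*Proof.* Fix $\eta\in(0,1)$ with $2/(1-\eta)^2\le2+\varepsilon$.

*Step 1: two functions of almost equal curvature.* Take a Radon pair $(S_0,T_0)$ in $A$ with Radon point $z_0\notin A$. Put $B=A\cap\operatorname{co}(S_0\cup T_0)$, so that $z_0\in\operatorname{ri}\operatorname{co}B$. In this step envelopes are taken over $B$.

Let $d_0,d_1$ be the squared distances to $\operatorname{aff}S_0,\operatorname{aff}T_0$, and let $\omega=d_0+d_1+\|\cdot\|^2$. Choose $\delta>0$ with
$$\delta\max_B\omega<\tfrac12\min_B(d_0+d_1).$$
For $t\in[0,1]$ define
$$\theta_t=(1-t)d_0+td_1+\delta\omega,\qquad k(t)=\hat\theta_t(z_0).$$
Each $\theta_t$ is strictly convex. The function $k$ is concave, being a minimum of affine functions. It satisfies $k(0),k(1)\le\delta\max_B\omega<k(\tfrac12)$, so it is not affine. Hence it is not affine on some interval $[t,t']$ of length at most $\eta\delta$.

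Let $\nu,\nu'$ attain $k(t),k(t')$. Then $\nu\ne\nu'$. Otherwise the affine majorant $s\mapsto\nu(\theta_s)$ would agree with the concave function $k$ at $t$ and $t'$, and hence between them.

Using Theorem 2.1(b), subtract from $\theta_t$ and $\theta_{t'}$ affine functions supporting their respective envelopes at $z_0$. The resulting strictly convex functions $\theta,\theta'$ satisfy
$$\theta,\theta'\ge0\text{ on }B,\qquad\theta=0\text{ on }\operatorname{supp}\nu,\qquad\theta'=0\text{ on }\operatorname{supp}\nu'.\tag{6}$$
Moreover, at every measure,
$$|J_{\theta'}-J_\theta|=(t'-t)\,|J_{d_1}-J_{d_0}|\le\eta\delta J_\omega\le\eta J_\theta.\tag{7}$$

*Step 2: a new Radon pair.* By Lemma 2.1(a) there is a Radon pair $(S,T)$ with $S\subseteq\operatorname{supp}\nu$ and $T\subseteq\operatorname{supp}\nu'$. Let $z$ be its Radon point, and let $\sigma,\sigma'$ be the measures on $S,T$ with barycenter $z$.

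The set $S$ has at least two points. Otherwise $z\in B$ and $|T|\ge2$, so strict convexity would give $\theta'(z)<0$, contrary to (6). Therefore $\theta(z)<0$. Multiplying $\theta$ and $\theta'$ by the same positive number preserves (6) and (7), so we may assume $\theta(z)=-1$.

Now $J_\theta(\sigma)=1$ and $J_\theta(\sigma')=\sigma'(1+\theta)$. By (6) we have $\sigma'(\theta')=0\le\sigma(\theta')$. Together with (7) this gives
$$(1-\eta)\,\sigma'(1+\theta)\le J_{\theta'}(\sigma')\le J_{\theta'}(\sigma)\le1+\eta.\tag{8}$$

*Step 3: the functions $\rho$ and $\rho'$.* Translate so that $z=0$. Then $V=\operatorname{aff}S$ and $W=\operatorname{aff}T$ are linear subspaces with $V\cap W=\{0\}$, positively spanned by $S$ and $T$. Choose linear projections $\pi_V,\pi_W$ onto them with $\pi_V(W)=\pi_W(V)=\{0\}$, and define
$$\rho'(x)=\min\Big\{\sum_{a\in S}\alpha_a(1+\theta(a)):\alpha_a\ge0,\ \sum_{a\in S}\alpha_aa=\pi_Vx\Big\},$$
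$$\rho(x)=\min\Big\{\sum_{a\in T}\alpha_a(1+\theta(a)):\alpha_a\ge0,\ \sum_{a\in T}\alpha_aa=\pi_Wx\Big\}.$$
These functions are finite, convex and nonnegative. By construction and by (8),
$$\sigma(\rho)=\sigma'(\rho')=0,\qquad\sigma(\rho')+\sigma'(\rho)\le1+\frac{1+\eta}{1-\eta}=\frac2{1-\eta}.\tag{9}$$

Let $Q=\operatorname{co}(S\cup T)$ and $x\in A\cap Q\subseteq B$. We claim that $\rho(x)+\rho'(x)\ge1$. Take optimal coefficients $\alpha_a$, $a\in S\cup T$, so that $x=\sum\alpha_aa$. If $\sum\alpha_a\ge1$, the claim follows from $\theta(a)\ge0$. Otherwise $x$ is a convex combination of these points and $z=0$, whence
$$0\le\theta(x)\le\sum\alpha_a\theta(a)-\Big(1-\sum\alpha_a\Big)=\rho(x)+\rho'(x)-1 .$$

The compact set $\{x\in A:\rho(x)+\rho'(x)\le1-\eta\}$ is therefore disjoint from $Q$. Adding a large multiple of $\operatorname{dist}(\cdot,Q)$ to $\rho$ leaves (9) unchanged and gives $\min_A(\rho+\rho')\ge1-\eta$. Dividing both functions by this minimum completes the proof. ∎

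**Theorem 3.4.** *Let the compact set $A$ not be Radon closed, let $\kappa>1$ and let $\gamma<\tau(\kappa)$. There are data of curvature ratio at most $\kappa$ and a point $\bar x\in A$ minimizing all the ratios such that, at $\mu=\Phi(\bar x)$,*
$$w_P(\lambda)-w_O(\lambda)>\gamma\big(w_P(\lambda)-w_F(\lambda)\big)\qquad\text{for all }\lambda\in\operatorname{int}\mathbb R^m_+ .$$

*Proof.* Take $\rho,\rho',\sigma,\sigma'$ from Lemma 3.2, and let $z$ be the common barycenter. Put
$$\varphi=\sqrt\kappa\,\rho+\rho',\qquad\psi=\rho+\sqrt\kappa\,\rho'.$$
Then $\kappa^{-1/2}\varphi\preceq\psi\preceq\kappa^{1/2}\varphi$, so the data of Remark 3.1 have curvature ratio at most $\kappa$. Jensen's inequality gives $\rho(z)=\rho'(z)=0$. Consequently
$$w_F[\varphi,\psi]=0,\qquad w_P[\varphi,\psi]=1+\sqrt\kappa,\qquad w_O[\varphi,\psi]\le\sigma(\varphi)+\sigma'(\psi)\le2+\varepsilon .$$
For every $\lambda$, the ratio of the gaps is thus at least $\tau(\kappa)-\varepsilon/(1+\sqrt\kappa)$. This exceeds $\gamma$ for small $\varepsilon$. ∎

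### 3.4 Description of the Radon closed sets

It remains to see how far a Radon closed set can be from convex. A set of at least $n+1$ points in $\mathbb R^n$ is *in general position* if any $n+1$ of them are affinely independent. For a convex set $C$ and a point $p$, write $C_p=\operatorname{co}(C\cup\{p\})$.

**Lemma 3.3.** *Let $n\ge2$, let $A$ be Radon closed, let $C\subseteq A$ be convex and let $p\ne p'$ belong to $A$. If $C_p\cap C_{p'}$ has nonempty interior, then it is contained in $A$.*

*Proof.* A point $x$ of this intersection lies on segments $[p,c]$ and $[p',c']$ with $c,c'\in C$. If $x$ is not on the line through $p$ and $p'$, the segments meet only in $x$, so $x\in A$. Such points are dense in $C_p\cap C_{p'}$, and $A$ is closed. ∎

**Lemma 3.4.** *Let $n\ge2$. If a compact Radon closed set $A\subseteq\mathbb R^n$ contains a set $G$ of $n+3$ points in general position, then $A$ has nonempty interior.*

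*Proof.* It suffices to find an $(n-1)$-dimensional ball $C$ in $A$. Indeed, at least three points of $G$ lie outside $\operatorname{aff}C$, so two of them, $p$ and $p'$, lie strictly on the same side. Then $C_p\cap C_{p'}$ has nonempty interior and Lemma 3.3 applies. We proceed by induction on $n$.

Let $n=2$. We first find in $A$ the vertices $o,a,b$ of a triangle and two points $y,y'$ of this triangle, not on $[a,b]$, such that the open segments $(y,b)$ and $(y',a)$ cross. Any points $y\in(o,a)$ and $y'\in(o,b)$ of $A$ will do. There are three cases.

* $G$ is a convex pentagon $o,c,a,b,d$, in cyclic order. Then $[c,b]$ crosses $(o,a)$ and $[d,a]$ crosses $(o,b)$.
* $G$ consists of a convex quadrilateral $a,b,c,d$ and an interior point $r$. Let $o\in A$ be the crossing of the diagonals, and choose the labels so that $r$ lies inside the triangle $oab$. Then $[r,d]$ crosses $(o,a)$ and $[r,c]$ crosses $(o,b)$.
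* $G$ consists of a triangle and two interior points. Two vertices $a,b$ lie on the same side of the line through the interior points. These four points form a convex quadrilateral, and we name the interior points $y,y'$ so that its diagonals are $[y,b]$ and $[y',a]$.

Replace the barycentric coordinates $(\beta_o,\beta_a,\beta_b)$ by $(\beta_a/\beta_o,\beta_b/\beta_o)$. This maps the triangle without the side $[a,b]$ onto $\mathbb R^2_+$, preserves segments and sends $o$ to $0$. Segments towards $a$ and $b$ become rays with directions $(1,0)$ and $(0,1)$. The crossing condition becomes $y_1>y_1'$ and $y_2<y_2'$.

Any two distinct points $x,x'$ of $A\cap[y,y']$, suitably ordered, satisfy the same inequalities. Their crossing point $s=(x_1,x_2')$ therefore belongs to $A$. The linear function $\xi\mapsto x_2'\xi_1-x_1\xi_2$ vanishes at $0$ and $s$, is positive at $x$ and is negative at $x'$. Since $0\leqq x,x'\leqq s$, the segment $[0,s]$ meets $[x,x']$ in exactly one point, strictly between $x$ and $x'$. This point belongs to $A$. Thus the closed set $A\cap[y,y']$ has no gaps, and $[y,y']\subseteq A$.

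Now let $n\ge3$. Choose a vertex $a$ of $\operatorname{co}G$, and put $Q=\operatorname{co}(G\setminus\{a\})$ and $A'=A\cap Q$. Let $H$ be a hyperplane strictly separating $a$ from $Q$, and let $\pi:Q\to H$ be the central projection from $a$. This map carries convex hulls to convex hulls. The compact set $\pi(A')$ contains $n+2$ points in general position in $H$.

We check that $\pi(A')$ is Radon closed. Suppose $S,T\subseteq A'$ are finite and $\operatorname{co}\pi(S)$ meets $\operatorname{co}\pi(T)$. Some ray from $a$ then meets both $\operatorname{co}S$ and $\operatorname{co}T$. Exchanging $S$ and $T$ if necessary, we conclude that $\operatorname{co}S$ meets $\operatorname{co}(T\cup\{a\})$. By Lemma 2.1(b) this intersection contains a point of $A$. That point belongs to $A'$, and its projection lies in $\operatorname{co}\pi(S)\cap\operatorname{co}\pi(T)$, as required.

By induction, $\pi(A')$ has nonempty interior in $H$. For each $r\in A'$, the segment $[a,r]$ meets some facet $F$ of $Q$. General position gives $a\notin\operatorname{aff}F$, so the intersection is a single point, which belongs to $A$. Hence
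$$\pi(A')=\bigcup_F\pi(A\cap F).$$
One of these finitely many compact sets has nonempty interior in $H$. Since $\pi$ is continuous and injective on $F$, the corresponding set $A\cap F$ contains an $(n-1)$-dimensional ball. ∎

**Theorem 3.5.** *Let $n\ge2$, and let the compact set $A\subseteq\mathbb R^n$ contain $n+3$ points in general position. The following statements are equivalent.*

(a) *$A$ is Radon closed.*

(b) *$A$ contains a compact convex set $K$ with nonempty interior such that each tangent half-space of $K$ omits at most one point of $A$.*

(c) *Every point outside $A$ lies in a closed half-space containing at most one point of $A$.*

*In this case all points of $A\setminus K$ are isolated in $A$.*

*Proof.* (a) ⇒ (b). By Lemma 3.4, $A$ contains a ball. Let $K$ be a maximal convex subset of $A$ containing it. Such a set exists by Zorn's lemma, and it is closed. Lemma 3.3 and maximality give $K_p\cap K_{p'}=K$ for distinct $p,p'\in A$.

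Let $H$ be a half-space tangent to $K$ at $y$, and let $p\in A\setminus H$. Then $y\in\operatorname{int}K_p$. Otherwise a half-space supporting $K_p$ at $y$ would also support $K$ there. It would thus equal $H$, although it contains $p$. Two distinct points $p,p'\in A\setminus H$ would therefore give $y\in\operatorname{int}(K_p\cap K_{p'})=\operatorname{int}K$, which is false.

(b) ⇒ (c). By Theorem 2.1(c), each $x\notin K$ lies in an open half-space containing at most one point of $A$. This gives (c) and also the last assertion.

(c) ⇒ (a). A closed half-space containing the Radon point of $(S,T)$ contains a point of $S$ and a point of $T$. These two points are distinct, so the Radon point belongs to $A$. ∎

**Example 3.3.** There may be infinitely many isolated points. Choose infinitely many disjoint open arcs of the unit circle, each shorter than a semicircle. For each arc, add to the unit disc the intersection of the tangents at its endpoints. The resulting set is compact and satisfies (b).

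**Example 3.4.** The number $n+3$ cannot be lowered. Take an $n$-simplex with vertex set $F\cup\{a\}$, and let $c$ be the centroid of $F$. Choose distinct $p,p'\in(a,c)$ and put $A=F\cup\{a,p,p'\}$. This set contains $n+2$ points in general position.

Every affine dependence on $A$ has equal coefficients on $F$, so it corresponds to a dependence of the collinear points $a,p,p',c$. Each Radon point is therefore $p$ or $p'$. Thus $A$ is Radon closed, but (b) fails because $A$ is finite.

We do not list all such degenerate sets. The following consequence, however, needs no assumption of general position.

**Corollary 3.1.** *The connected components of a compact Radon closed set $A$ are convex.*

*Proof.* Write $x\sim y$ if $[x,y]\subseteq A$. Suppose $[x,y]$ and $[x,y']$ lie in $A$ and are not collinear. Each interior point of the triangle $xyy'$ is the crossing of two segments joining these two sides, so the triangle lies in $A$. Hence $\sim$ is an equivalence relation with convex classes. It is closed, so $A/{\sim}$ is compact and metrizable. It suffices to show that this quotient is totally disconnected. We use induction on $d=\dim\operatorname{aff}A$.

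For $d\le1$, inequivalent points are separated by a point outside $A$, and the claim follows. Let $d\ge2$. If $A$ contains $d+3$ points in general position in $\operatorname{aff}A$, the quotient is countable by Theorem 3.5, and hence totally disconnected.

Otherwise, extend an affine basis in $A$ to a maximal subset in general position. This subset is finite, and the finitely many hyperplanes $H$ of $\operatorname{aff}A$ spanned by its points cover $A$. Each $A\cap H$ is Radon closed, and $(A\cap H)/{\sim}$ embeds as a closed subset of $A/{\sim}$. By induction these subsets are totally disconnected. A compact metric space covered by finitely many closed totally disconnected subsets is totally disconnected, by the sum theorem for dimension zero ([8]). ∎

We finish by combining the results. For a nonempty compact set $A$ and $\kappa>1$, let $\gamma(A,\kappa)$ be the least nonnegative constant that can replace $\tau(\kappa)$ in (4) for all data of curvature ratio at most $\kappa$. Then
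$$\gamma(A,\kappa)=\begin{cases}0,&\text{if }A\text{ is Radon closed},\\[1mm]\dfrac{\sqrt\kappa-1}{\sqrt\kappa+1},&\text{otherwise.}\end{cases}$$
The second case includes every connected nonconvex compact set, every affinely dependent subset of $\{0,1\}^n$ and, for $n\ge2$, every finite set containing $n+3$ points in general position.
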